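\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{A Pairing Proof for Uniform Task Systems\\ with Machine Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An online algorithm for a uniform metrical task system can use predictions of when each of the $n$ states will become saturated. Rao \cite{Rao} showed that if the $\ell_1$ error per phase is at most $\eta_0$, then always moving to the state predicted to last longest takes exactly $\lfloor\sqrt{2\eta_0+1}\rfloor$ transitions per phase in the worst case, provided there are enough states. He also showed that no deterministic phase algorithm does better, and derived a $\Theta(\min(\sqrt{\eta_0},\log n))$ competitive algorithm.

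We give a short proof of these results, including the exact count. Earlier arguments transform an arbitrary input into an extremal one and then compute its error. We observe instead that the signed prediction error rises by at least $2$ from each visited state to the next, and we pair the first half of these states with the second half. The same pairing bounds the error of the adversary in the deterministic and randomized lower bounds.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

In the metrical task systems of Borodin, Linial, and Saks \cite{BLS}, an algorithm serves a sequence of tasks, paying both for the tasks and for changes of state. When every change costs $1$, the best competitive ratio is $\Theta(n)$ for deterministic algorithms and $\Theta(\log n)$ for randomized ones. Rao \cite{Rao} asked how much an imperfect oracle for saturation times can help. His main theorem gives the exact worst case of the Last Predicted State (LPS) algorithm.

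We reprove that theorem and the optimality of LPS \cite[Theorems 2 and 3]{Rao} as Theorem~\ref{thm:main}. We then deduce the robust competitive ratio \cite[Section 2.3]{Rao} and the randomized lower bound \cite[Theorem 4]{Rao}. The statements, the algorithms and the adversary's strategy are Rao's. Our contribution is the proof of the error estimate on which they rest. No proof below uses an outside result.

\subsection{Definitions}

A \textit{uniform task system} has $n\ge2$ states. At each step the algorithm sees a \textit{task}, which assigns a nonnegative cost to every state. It may make a \textit{transition} to another state at cost $1$, and then it pays the cost of the task in the state it occupies. It is \textit{$c$-competitive} if on every fixed input its expected cost is at most $c$ times that of the offline optimum OPT, plus a constant independent of the input. We write $H_r=\sum_{i=1}^r 1/i$.

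The input is divided into consecutive \textit{phases}. The \textit{saturation time} $t(s)$ of a state $s$ is the first step at which the tasks of the current phase have total cost at least $1$ in $s$. The state is \textit{unsaturated} at the steps before $t(s)$. The phase ends with step $\max_s t(s)$. Several states may saturate at once.

At the start of each phase an \textit{oracle} predicts a step $h(s)$ for each $t(s)$. As in \cite{Rao}, the predictions are distinct integers. In every completed phase the \textit{error}
\[
\eta=\sum_s |t(s)-h(s)|
\]
is at most $\eta_0$. Since $\eta$ is an integer, we take $\eta_0$ to be one too. The algorithms are not told $\eta_0$. In asymptotic bounds, $\sqrt{\eta_0}$ is to be read as $1+\sqrt{\eta_0}$.

A \textit{phase algorithm} (a BLS phase algorithm in \cite{Rao}) \textit{picks} an unsaturated state at the first step of a phase, and again whenever its current state saturates, as long as an unsaturated state exists. It moves to the picked state before serving the task, and otherwise stays where it is. Every pick is a transition, except that the first pick of a phase may be the state already occupied. \textit{LPS} always picks the unsaturated state with the largest prediction.

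At the last step of a phase there is nothing to pick, and \cite{Rao} does not say how that task is served. We let the algorithm stay where it is, unless the task costs more than $1$ there, in which case it uses a cheapest state. This exception never arises when task costs are at most $1$. Its only purpose is to make the competitive ratios valid for arbitrarily large costs. We include it in the cost, but not in the count of transitions.

\subsection{Previous Work}

\subsubsection{Metrical Task Systems}

Two standard facts, both going back to \cite{BLS}, let us pass from picks to competitive ratios. Neither is needed for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:cost}
A phase algorithm that makes at most $k$ picks in expectation in every completed phase is $(2k+2)$-competitive.
\end{lemma}

\begin{proof}
Fix a completed phase, and let $\mu$ be the smallest entry of its last task. Each pick costs at most $1$ for the move and less than $1$ for the tasks served before the picked state saturates. The last step costs at most $1+\mu$, so the expected total is at most $2k+1+\mu$. OPT pays at least $\mu$ in the phase. It also pays at least $1$, since it either moves or stays in a state that saturates. An unfinished final phase costs the algorithm at most $2n$, as no state is picked twice in a phase.
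\end{proof}

\begin{lemma}\label{lem:random}
Suppose that $r$ states are unsaturated and all further picks in the phase are uniformly random. Then the expected number of these picks is at most $H_r$.
\end{lemma}

\begin{proof}
List the states as $v_1,\dots,v_r$ with $t(v_1)\ge\dots\ge t(v_r)$. The state $v_i$ can be picked only if it is the first of $v_1,\dots,v_i$ to be picked. While $v_i$ is available, all $i$ of these states are available and equally likely. So $v_i$ is picked with probability at most $1/i$.
\end{proof}

\subsubsection{Machine Learned Advice}

The closest precursor of Rao's theorem is the spread lemma of Lykouris and Vassilvitskii \cite[Lemmas 3.1 and A.1]{LV}, from their work on caching. It says that $k$ increasing integer times with non-increasing predictions have error $\Omega(k^2)$. Its proof finds a minimizing pair of sequences, by making the predictions constant and the times consecutive, and then evaluates that pair. Rohatgi \cite[Lemma 11]{Roh} shows more generally that the number of inversions is at most twice the error, again by studying a minimizer. Both lemmas allow tied predictions, and neither gives Rao's exact count. Rao's own proof is a longer argument of the same kind.

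Other work on task systems uses different advice, such as predicted states \cite{ACEPS}, predicted dual values \cite{CTT}, or correct advice supplied at random times \cite{EGPS}. We know of no later proof of Rao's theorem.

The tools we use are familiar. The opposite orders of true and predicted times along a run are noted in \cite{LV,Rao}. The triangle inequality is applied to a single inverted pair in \cite[Lemma 17]{Roh}. Pairing points on opposite sides of a median is the textbook way to show that a median minimizes absolute deviation.

\section{Results}

\subsection{A Motivating Example}

Suppose that LPS picks four states, with predictions $4,3,2,1$ and saturation times $1,2,3,4$. Their total error is $8$. To show that four picks can never be forced more cheaply, the proof in \cite{Rao} decides which states the adversary should use, closes the gaps between the true times, closes the gaps between the predictions, and optimizes the offset between the two blocks, with cases according to parity.

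Consider instead the signed errors $t-h$, which here are $-3,-1,1,3$. The first and third differ by $4$, so together they contribute at least $4$ to the error. So do the second and fourth. An offset leaves these differences unchanged, and gaps only enlarge them. The bound of $8$ therefore applies directly to every run with four picks.

\subsection{The Exact Bound for LPS}

Put
\[
Z(k)=2\lfloor k/2\rfloor\lceil k/2\rceil=\lfloor k^2/2\rfloor,
\qquad
m=\min\bigl(n,\lfloor\sqrt{2\eta_0+1}\rfloor\bigr).
\]
Since $Z(k)\le\eta_0$ exactly when $k^2\le2\eta_0+1$, the number $m$ is the largest $k\le n$ with $Z(k)\le\eta_0$.

\begin{theorem}[Rao]\label{thm:main}
Suppose that the error in each phase is limited to $\eta_0$.
\begin{enumerate}
\item[(a)] LPS makes at most $m$ picks, and hence at most $m$ transitions, in every completed phase.
\item[(b)] An adversary can force any deterministic phase algorithm $A$ to make at least $m$ picks in every phase. If $m<n$, or if $A$ is LPS, it can force at least $m$ transitions.
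\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $u_1,\dots,u_k$ be the picks of a phase, in order. The state $u_{j+1}$ is unsaturated when $u_j$ saturates, so $t(u_{j+1})\ge t(u_j)+1$. It was therefore available when LPS preferred $u_j$, so $h(u_{j+1})\le h(u_j)-1$. Thus the picks are distinct, and the signed errors $e_j=t(u_j)-h(u_j)$ satisfy $e_{j+1}\ge e_j+2$.

Let $p=\lfloor k/2\rfloor$ and $q=\lceil k/2\rceil$. The pairs $\{j,j+q\}$ with $1\le j\le p$ are disjoint, so
\begin{equation}\label{eq:pair}
\eta_0\ \ge\ \sum_{j=1}^k|e_j|\ \ge\ \sum_{j=1}^{p}(e_{j+q}-e_j)\ \ge\ 2pq\ =\ Z(k).
\end{equation}
Hence $k\le m$.
\end{proof}

For the lower bounds, say that a task \textit{hits} a state if it costs $1$ there and $0$ elsewhere. A \textit{test phase} is built as follows. Label the states $s_1,\dots,s_n$, call the last $m$ of them \textit{late}, number the steps of the phase $0,1,\dots,n$, and predict $h(s_i)=i$. The task at step $0$ is zero. Steps $1,\dots,n-m$ hit $s_1,\dots,s_{n-m}$ in order. The last $m$ steps hit each late state once, in any order.

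\begin{lemma}\label{lem:test}
Every test phase has error at most $Z(m)\le\eta_0$.
\end{lemma}

This is the classical bound on Spearman's footrule \cite{DG}, and passing through a median is a folklore way to prove it.

\begin{proof}
The error is $\sum_{j=1}^m|j-\pi(j)|$ for some permutation $\pi$ of $1,\dots,m$. Take the same pairs $\{j,j+q\}$, now with $p=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$. Each pair has $j\le q\le j+q$, so its two distances to $q$ add up to $q$. The only index that can be unpaired is $q$ itself. Hence
\[
\sum_{j=1}^m|j-\pi(j)|\ \le\ \sum_{j=1}^m|j-q|+\sum_{j=1}^m|\pi(j)-q|\ =\ 2pq\ =\ Z(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Use a test phase in which $s_1$ is the state where $A$ begins the phase. Just before each of the last $m$ steps, $A$ occupies an unsaturated state, that is, a late state not yet hit. Let that step hit it. Since $A$ is deterministic, this order can be computed in advance, and Lemma~\ref{lem:test} permits it.

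Thus $A$ picks all $m$ late states. These picks are all transitions unless $s_1$ is both late and the first pick of the phase. If $m<n$, then $s_1$ is not late. If $A$ is LPS, then the first pick is $s_n\ne s_1$.
\end{proof}

The cap $m\le n$ and the condition $m<n$ are left implicit in \cite{Rao}, and both are necessary. No phase has more than $n$ picks, and an algorithm that keeps its state at the start of a phase whenever it can makes at most $n-1$ transitions.

On the input just constructed, each of the last $m$ steps of a phase costs $A$ at least $1$, whether it moves or stays. An algorithm that never moves pays $1$ per test phase. So every deterministic phase algorithm has competitive ratio at least $m$. By Lemma~\ref{lem:cost}, the ratio of LPS lies between $m$ and $2m+2$, which is $\Theta(\min(\sqrt{\eta_0},n))$.\footnote{A side remark in \cite{Rao} says that the ratio is exactly $1$ when $\eta_0=0$. We do not claim this: on the input above with $m=1$, LPS pays $2$ per phase.}

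If predictions may be real numbers with ties, the proof of (a) still gives $e_{j+1}\ge e_j+1$. Then \eqref{eq:pair} becomes $\eta_0\ge pq=\lfloor k^2/4\rfloor$, so $k\le\sqrt{4\eta_0+1}$. The pairing therefore also proves the estimate for absolute loss behind the spread lemma of \cite{LV}.

\subsection{Adding Robustness}

Let $K=\lceil H_n\rceil$. In each phase, \textit{robust LPS} makes its first $K$ picks as LPS does, and any further picks uniformly at random. This is Rao's algorithm, and the same switching rule appears in \cite{LV}.

\begin{theorem}[Rao]
Let $\ell=\min(m,K)$. The competitive ratio of robust LPS lies between $\ell$ and $4\ell+2$. In particular, it is $\Theta(\min(\sqrt{\eta_0},\log n))$.
\end{theorem}

\begin{proof}
If $m\le K$, then by Theorem~\ref{thm:main}(a) a completed phase has at most $m$ picks. If $m>K$, then by Lemma~\ref{lem:random} it has at most $K+H_n\le2K$ picks in expectation. Both counts are at most $2\ell$, and Lemma~\ref{lem:cost} gives the upper bound.

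For the lower bound, take the input constructed against LPS for the error limit $Z(\ell)\le\eta_0$. On it LPS makes exactly $\ell\le K$ picks per phase, so robust LPS behaves identically. It pays at least $\ell$ per phase, while staying put costs $1$.
\end{proof}

\subsection{Comment on Randomized Phase Algorithms}

\begin{theorem}[Rao]
Every randomized phase algorithm has competitive ratio at least $H_m$.
\end{theorem}

\begin{proof}
Present $N$ test phases with a fixed labeling, hitting the late states in independent, uniformly random orders. Lemma~\ref{lem:test} permits every such input. When $r\le m$ states remain to be hit, the algorithm occupies one of them. That state is hit next with probability $1/r$, in which case the algorithm pays at least $1$. Its expected cost is thus at least $NH_m$ on average over these inputs, and hence on at least one of them. Since OPT pays at most $N$ and $N$ is arbitrary, the claim follows.
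\end{proof}

\section{Conclusion}

The exact bound for LPS follows from one local fact, that the signed error rises by at least $2$ with each pick, and one sum over disjoint pairs. The upper bound needs no description of the worst input, no exchange argument and no optimization of an offset. The same pairs show that the adversary can afford every order of the last $m$ states, so a single construction gives tightness, deterministic optimality and the randomized lower bound.

\subsection{Future Work}

The count of transitions is exact, but the competitive ratios are determined only up to constant factors, here as in \cite{Rao}. Finding the constants would require a closer account of processing costs than Lemma~\ref{lem:cost}. It would also be interesting to know whether a weighted form of \eqref{eq:pair} is useful on non-uniform metrics.

\begin{thebibliography}{9}

\bibitem{ACEPS}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
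Online metric algorithms with untrusted predictions.
In \textit{ICML}, 2020. arXiv:2003.02144.

\bibitem{BLS}
A.~Borodin, N.~Linial, and M.~Saks.
An optimal on-line algorithm for metrical task system.
\textit{Journal of the ACM}, 39(4):745--763, 1992.

\bibitem{CTT}
C.~Coester, A.~Tudose, and A.~Turoczy.
Learning-augmented online minimization with dual predictions.
arXiv:2606.05380, 2026.

\bibitem{DG}
P.~Diaconis and R.~L.~Graham.
Spearman's footrule as a measure of disarray.
\textit{Journal of the Royal Statistical Society, Series B}, 39:262--268, 1977.

\bibitem{EGPS}
Y.~Emek, Y.~Gil, M.~Pacut, and S.~Schmid.
Online algorithms with randomly infused advice.
arXiv:2302.05366, 2023.

\bibitem{LV}
T.~Lykouris and S.~Vassilvitskii.
Competitive caching with machine learned advice.
\textit{Journal of the ACM}, 68(4), Article 24, 2021.
Lemma numbers refer to arXiv:1802.05399.

\bibitem{Rao}
K.~Rao.
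Metrical task systems with online machine learned advice.
arXiv:2012.09394, 2020.

\bibitem{Roh}
D.~Rohatgi.
Near-optimal bounds for online caching with machine learned advice.
In \textit{SODA}, 2020.
Lemma numbers refer to arXiv:1910.12172.

\end{thebibliography}

\end{document}
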